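# Constant-factor approximation for joint routing and resource allocation via elastic network design

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-hop device-to-device (D2D) network, bandwidth given to a link speeds up every commodity that uses it. Routing and resource allocation therefore form one non-convex problem. Alternating methods provide only stationarity, and general network design algorithms lose factors that grow with the instance. We prove that a constant factor is attainable.

The main result is a rounding theorem for arbitrary undirected graphs in which each edge has its own cost–delay curve, with elasticity bounded away from zero and infinity. Any solution of the natural linear program can be rounded deterministically so that the total cost and the delay of *every individual commodity* grow by a constant factor. This gives constant-factor approximations for network design with exact per-pair deadlines, and for nonuniform multicommodity buy-at-bulk with elastic costs. For the D2D delay–energy problem of Hu, Gondzio and Kou, with Shannon rates and a common node power budget, it gives an absolute constant under an explicit signal-to-noise condition.

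## 1. Introduction

Multi-hop D2D networks divide a fixed band among many short links. A planner must decide which links to activate and how fast to make them. Short routes favour many links, whereas high rates favour a few shared ones. When performance is measured by the slowest commodity, this balance must be struck for all source–destination pairs at once.

Hu, Gondzio and Kou [1] formulated this joint routing and resource allocation (JRRA) problem and treated it by block coordinate descent (BCD). Their work leaves open how close an efficient algorithm can come to the global optimum. There are three obstacles.

- Optimality in each block says little about global quality. With $K$ commodities, the gap can be of order $K/\log K$ (Section 6).
- Links have different rate curves, so the underlying design problem is *nonuniform*. For general concave costs it admits no constant-factor approximation under a standard complexity assumption [2].
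- A bottleneck objective needs a guarantee for each commodity. General methods that give one lose polylogarithmic factors in both cost and delay [3, 4].

We exploit a property of bandwidth-limited links that we call *elasticity*: a constant-factor change in cost produces a constant-factor change in delay, and conversely. The contributions are as follows.

- **A rounding theorem.** On any undirected graph with elastic edges, a fractional design can be rounded with constant loss in cost and in each commodity's delay (Theorem 1).
- **Constant factors for network design.** These cover per-pair deadlines, which are met exactly, and nonuniform multicommodity buy-at-bulk with elastic costs (Corollaries 1 and 2).
- **A global guarantee for JRRA.** Under an explicit signal-to-noise ratio (SNR) condition, single-path routing achieves an absolute constant times the multi-path optimum, in polynomial time (Theorem 2).

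Section 2 discusses earlier work and Section 3 defines the problems. Sections 4 and 5 give the algorithms and their guarantees. Section 6 compares them with BCD, and Section 7 concludes. The full proofs are in the appendices.

## 2. Related works

### 2.1 JRRA in multi-hop networks

Hu et al. [1] show that the routing block and, after a change of variables, the resource block are convex. Their guarantee is convergence to a neighbourhood of a stationary point. Global guarantees are known for other wireless models, such as Kesselheim's polylogarithmic bounds for multi-hop scheduling under interference [5].

### 2.2 Buy-at-bulk and length-constrained design

In buy-at-bulk design, each edge charges a concave function of its load. The problem is *uniform* if all these functions are proportional. Tree embeddings then give an $O(\log n)$-approximation on $n$ vertices [6, 7]. Constants are known for the uniform single-sink problem [8] and for rent-or-buy costs [9].

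For the nonuniform multicommodity problem, Chekuri et al. [10] obtained $O(\log^4K)$, and Gholami and Hajiaghayi [11] recently obtained $O(\log K)$. Andrews [2] excluded a factor $O(\log^{1/2-\varepsilon}n)$ unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. With a bound on each path's length, the algorithms of [3, 4] give polylogarithmic bicriteria guarantees. For elastic edges, we remove the dependence on $n$ and $K$ in both settings.

### 2.3 Rent-or-buy decompositions and light spanners

Several ingredients come from earlier work. Goel and Estrin [12] decomposed concave costs into rent-or-buy costs, and Gupta et al. [13] combined that decomposition with spanners. Lemma 1 uses the greedy selection of the Vitali covering lemma.

Lemma 2 uses Awerbuch's ball growing [14] and the dense/sparse distinction of Elkin and Peleg [15]. Paying for all distance scales from one decreasing potential follows Chechik and Wulff-Nilsen [16] and Le and Solomon [17]. Our potential is the length of a tree that is repeatedly trimmed and rewired.

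## 3. System model and problem formulation

| Symbol | Meaning |
|---|---|
| $s_k,t_k,M^k$ | Source, destination and demand of commodity $k$ |
| $B,P,N_0$ | Total bandwidth, node power budget, noise density |
| $l_{uv},p_{uv},R_{uv}$ | Bandwidth, power and rate of link $(u,v)$ |
| $c_i(e),d_i(e)$ | Cost and delay of edge $e$ at grade $i$ |
| $\theta$ | Elasticity parameter |
| $Z,\tau_k$ | Cost and delays of a fractional design |

### 3.1 Network and traffic model

Nodes are points in the plane. Two nodes within distance $D_{\max}$ are linked in both directions. The gain $h_{uv}>0$ is a nonincreasing function of distance. We assume the network is connected. Commodity $k\in\{1,\dots,K\}$ is routed by a unit flow $x^k$ from $s_k$ to $t_k\ne s_k$.

### 3.2 Physical layer and objective

Rates and transmission times are
$$R_{uv}=l_{uv}\log_2\Big(1+\frac{p_{uv}h_{uv}}{N_0l_{uv}}\Big),\qquad T_k=\sum_{(u,v)}\frac{x^k_{uv}M^k}{R_{uv}}.$$
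Subject to $l,p\ge0$, $\sum l_{uv}\le B$ and $\sum_vp_{uv}\le P$ for every node $u$, JRRA minimizes
$$\mathcal J=\alpha\max_kT_k+(1-\alpha)\sum_{(u,v)}(p_{uv}+P_c)\frac{\sum_kx^k_{uv}M^k}{R_{uv}}.\tag{1}$$
Here $\alpha\in(0,1]$, and $P_c\ge0$ is an optional circuit power. With $P_c=0$, this is the arc-based model of [1] with equal node budgets. We use two parameters:
$$\sigma=\min_{(u,v)}\frac{Ph_{uv}}{N_0B},\qquad \chi=\frac{(1-\alpha)KP}{\alpha+(1-\alpha)KP_c}.$$
The first is the worst SNR at full power over the whole band. The second measures the weight of radiated energy in (1).

### 3.3 Elastic network design

Let $G=(V,E)$ be any connected undirected graph. Edge $e$ can be installed at a *grade* $i\in\mathbb Z$, with cost $c_i(e)>0$ and delay $d_i(e)=2^{-i}c_i(e)$. Thus the operating points of an edge are labelled by their cost-to-delay ratio.

For $0<\theta\le1/2$, the instance is **$\theta$-elastic** if
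$$2^{\theta}\le c_{i+1}(e)/c_i(e)\le2^{1-\theta}\quad\text{for all }e,i.\tag{2}$$
No relation between different edges is assumed. It follows that
$$d_i(e)/2\le d_{i+1}(e)\le2^{-\theta}d_i(e).\tag{3}$$

A *design* installs some edges, each at one grade. We write $\operatorname{dist}(u,v)$ for the least delay of an installed $u$–$v$ path.

A *fractional design* on grades $0,\dots,L$ consists of numbers $0\le x^k_{e,i}\le z_{e,i}$ such that the capacities $x^k_e=\sum_ix^k_{e,i}$ carry a unit $s_k$–$t_k$ flow. Its cost and delays are
$$Z=\sum_{e,i}c_i(e)z_{e,i},\qquad \tau_k=\sum_{e,i}d_i(e)x^k_{e,i}.$$
These conditions are linear. Any finite range of grades can be shifted to $0,\dots,L$ by changing the unit of delay.

Let $d_i(u,v)$ be the shortest-path distance for the lengths $d_i$. For a graph $F$ whose edges are arbitrary vertex pairs, $d_i(F)$ is its total length in this metric. Installing grade $i$ along shortest paths realizes $F$ at cost at most $2^id_i(F)$.

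## 4. Rounding framework for joint optimization

The framework first builds a cheap forest for each grade. Paths in these forests may be very long. It then shortens them, passing the parts that are expensive to shorten to a higher grade.

### 4.1 Decomposition by grade

For $0\le i\le L+1$, put
$$y_i(e)=\sum_{j\ge i}z_{e,j},\qquad \rho_{k,i}=\sum_ed_i(e)\sum_{j<i}x^k_{e,j}.$$
Then
$$\sum_ed_i(e)\,(x^k_e-y_i(e))_+\le\rho_{k,i}.\tag{4}$$
Summing geometric series with (2), (3) and $1-2^{-\theta}\ge\theta/2$ gives
$$\sum_{i,e}c_i(e)y_i(e)\le\frac{2Z}{\theta},\qquad\sum_i\rho_{k,i}\le\frac{2\tau_k}{\theta}.\tag{5}$$
The definitions and (3) also give
$$\rho_{k,0}=0,\qquad\rho_{k,i+1}\ge\rho_{k,i}/2,\qquad\rho_{k,L+1}\ge d_{L+1}(s_k,t_k).\tag{6}$$

### 4.2 Spine selection

Fix lengths $d>0$ and capacities $y\ge0$, and put $Y=\sum_ed(e)y(e)$. Regard each edge as a segment of length $d(e)$. Let $\mu$ be the measure with density $y(e)$ on edge $e$. All balls are closed.

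A *request* $(v,r)$ is a vertex and a radius $r>0$. It comes with a unit flow $x$ from $v$ to a vertex at distance at least $r$, such that
$$\sum_ed(e)(x_e-y(e))_+\le r/4.$$

**Algorithm 1 (spine selection).**

1. Scan the requests by increasing radius. For $(v,r)$, let $A$ be the part of $\operatorname{Ball}(v,r)$ outside all *cores* declared so far.
   - If $\mu(A)\ge r/4$, declare $\operatorname{Ball}(v,r)$ a core. The *chain* of the request consists of this core.
   - Otherwise decompose the flow into paths and take one with the least length inside $A$. Cut it at its first point at distance $r$ from $v$, and walk along it from $v$. Whenever the current point lies in a core not yet in the chain, append that core and jump to the last point of the path in it.
2. Give each chain a *budget* equal to four times the sum of its radii.
3. Scan the chains by decreasing budget. Select each one that shares no core with a chain already selected.

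The *spine* $Q$ of a selected chain is the path through its centres, in order. Its budget is denoted $w(Q)$.

**Lemma 1 (Spines).** *Every spine satisfies $d(Q)\le w(Q)$, and $\sum_Qw(Q)\le16Y$. For every request $(v,r)$, some spine with $w(Q)\ge r$ has a vertex within distance $2r$ of $v$.*

We fix one such spine and vertex, and call the vertex the *station* of the request. The proof is in Appendix A.

### 4.3 Highway construction

**Lemma 2 (Highways).** *Let $(S,d)$ be a finite metric space with a spanning tree of length $W$, and let $q\ge1$ be an integer. One can compute in polynomial time a graph $H$ and a forest $F'$ on $S$ such that:*

*(a) $d(H)\le301W$ and $d(F')\le700\,q2^{-q}W$;*

*(b) for all $u,v\in S$ there are $u',v'$ in one component of $F'$, possibly equal, with*
$$d_H(u,u')+d_H(v,v')\le2000\,q\,d(u,v).$$

Here $d_H$ is distance in $H$. The algorithm treats the edges of $H$ as segments. It maintains an abstract finite metric tree $\mathcal T$, a 1-Lipschitz map $\pi:\mathcal T\to H$, and an *anchor* $\tilde u\in\mathcal T$ for each $u\in S$. Initially $H=\mathcal T$ is the given tree, $\pi$ is the identity, $\tilde u=u$, and $F'$ has no edges.

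**Algorithm 2 (highway construction).** Let $r_0$ be the least positive distance in $S$. Run the following stage for $r=r_0,8r_0,64r_0,\dots$, ending with the first $r\ge\operatorname{diam}S$.

1. **Trim.** Root $\mathcal T$ anywhere. Keep the root and the points having a descendant at distance at least $r$. Move each removed anchor to its nearest kept ancestor.
2. **Choose leaders.** Call a pair $u,v$ *far* if $d(u,v)\le r$ and $d_{\mathcal T}(\tilde u,\tilde v)>6r$. Among the ends of far pairs, choose a maximal set $X$ of *leaders* whose anchors are pairwise more than $12r$ apart in $\mathcal T$. Assign each end to a leader whose anchor is within $12r$ of its own. Let $\Gamma$ join two distinct leaders if they lead the two ends of a far pair.
3. **Dense part.** Call a leader *heavy* if its $q$-hop ball in $\Gamma$ has at least $2^q$ vertices. Choose as *hubs* a maximal set of heavy leaders with disjoint $q$-hop balls. Add to $H$ a breadth-first forest of $\Gamma$ grown from the hubs. Add to $F'$ a spanning forest of the graph joining hubs at $d$-distance at most $231qr$, omitting edges that close cycles.
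4. **Sparse part.** Work in the subgraph of $\Gamma$ induced by the non-heavy leaders, and repeat until it is empty. Pick a vertex, and find the least $j\ge0$ for which its $(j+1)$-hop ball has fewer than twice as many vertices as its $j$-hop ball. Add a breadth-first tree of the larger ball to $H$. Delete the smaller ball from the subgraph.
5. **Rewire.** For each $x\in X$, choose $x^*$ such that $x,x^*$ is far, and add the edge $xx^*$ to $H$. Let $I_x$ be the ball of radius $6r$ about $\tilde x$ in $\mathcal T$. Call $x$ *clean* if $I_x$ contains no branch point. Choose a set $X'$ of at least one third of the clean leaders such that $\widetilde{x^*}\notin I_{x'}$ for all $x,x'\in X'$. Then, for each $x\in X'$ in turn:
   - delete the interior of the first arc of length $6r$ on the current tree path from $\tilde x$ to $\widetilde{x^*}$;
   - move the anchors on the deleted arc to $\tilde x$;
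   - join $\tilde x$ to $\widetilde{x^*}$ by a new segment of length $5r$.

Appendix B shows that these steps are valid and proves Lemma 2.

### 4.4 Overall framework

Put $\eta=\min_ed_{L+1}(e)/(4(L+2))$. Fix a commodity $k$, and write
$$D_i=d_i(s_k,t_k),\qquad r_i=8\rho_{k,i}+\eta.$$
Let $m$ be the largest index such that $r_i\le D_i$ for all $i\le m$. By (6), $0\le m\le L$.

Each terminal $v\in\{s_k,t_k\}$ receives an *itinerary* of requests $(v,r)$ in grades $0,\dots,m$. In grade $i<m$, the radii start at $r_i$ and end at $r_{i+1}$. In grade $m$, they start at $r_m$ and end at $D_m$. Within a grade, each radius is the smaller of the final radius and twice the preceding one.

By (3) and (6), all radii in grade $i$ lie in $[r_i/2,D_i]$, and consecutive radii differ by a factor of at most two. By (4), they are valid requests for $d_i$ and $y_i$.

Let $b$ be the least positive integer with
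$$8004\,b\,2^{-\theta b}\le1,\tag{7}$$
and set $q=2b$. Then $b=O(\theta^{-1}\log(1/\theta))$.

**Algorithm 3 (overall rounding).**

1. Run Algorithm 1 in each grade on all requests of that grade.
2. Join consecutive stations of each itinerary by a *leg*, whose grade is that of the earlier request. Join the last stations of $s_k$ and $t_k$ by a leg of grade $m$.
3. For each $i$, form the graph whose nodes are the spines of grades $i$ and $i+1$ and whose edges are the grade-$i$ legs. Choose a spanning forest of it. Let $F_i$ be a spanning forest of the union of these spines and the chosen legs.
4. For $i=0,1,\dots$, let $\hat F_i$ be a spanning forest of $F_i\cup F'_{i-b}$, where undefined forests are empty. Apply Algorithm 2 to each tree of $\hat F_i$ in the metric $d_i$. Install the resulting graphs $H$ at grade $i$, and let $F'_i$ be the union of the resulting forests. Stop when no forest edges remain to be processed.
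5. Give each edge of $G$ the highest grade at which it was installed.

## 5. Theoretical analysis and approximation guarantees

Running times assume that the numbers $c_i(e)$ are rational and computable in polynomial time. Constant relative precision suffices in the applications, after a slight decrease of $\theta$.

### 5.1 Rounding guarantee

**Theorem 1 (Simultaneous rounding).** *Given a fractional design for a $\theta$-elastic instance, Algorithm 3 returns a design of cost $O(\theta^{-1})Z$ in which*
$$\operatorname{dist}(s_k,t_k)\le O\big(\theta^{-2}\log(1/\theta)\big)\,\tau_k\qquad\text{for every }k.$$
*The implied constants are absolute. The algorithm is deterministic, and its running time is polynomial in the input size and $1/\theta$.*

*Proof sketch.* The spines pay for the forests $F_i$, and the legs of commodity $k$ have total length $O(\tau_k/\theta)$. Lemma 2 realizes each leg with stretch $O(q)$, apart from one jump that is passed up $b$ grades. Both the cost and the delay of these jumps decay geometrically. The full proof is in Appendix C.

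### 5.2 Consequences for network design

**Corollary 1 (Exact deadlines).** *Fix $0<\gamma_1\le\gamma_2$. Suppose edge $e$ can be installed with any delay $t>0$ at cost $C_e(t)>0$, where*
$$\lambda^{\gamma_1}\le C_e(t/\lambda)/C_e(t)\le\lambda^{\gamma_2}\qquad(\lambda\ge1).$$
*Given a deadline for each pair, one can meet all deadlines in polynomial time, at a cost $O_{\gamma_1,\gamma_2}(1)$ times the optimum.*

**Corollary 2 (Nonuniform buy-at-bulk).** *Suppose a load $x>0$ on edge $e$ costs $f_e(x)>0$, with $f_e(0)=0$ and*
$$\lambda^{\theta}\le f_e(\lambda x)/f_e(x)\le\lambda^{1-\theta}\qquad(\lambda\ge1).$$
*Then multicommodity buy-at-bulk has a deterministic $O(\theta^{-2}\log(1/\theta))$-approximation.*

Both are proved in Appendix C.

**Remark 1 (Dependence on $\theta$).** Let $f$ be positive and nondecreasing, with $f(x)/x$ nonincreasing. For $D\ge4$, put $\theta=1/\log_2D$. The function $f(x)^{1-2\theta}(f(1)\sqrt x)^{2\theta}$ satisfies the hypothesis of Corollary 2 and is within a factor two of $f$ on $[1,D]$. A ratio independent of $\theta$ would therefore contradict the hardness result of [2].

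### 5.3 Global guarantee for JRRA

**Theorem 2 (Constant-factor JRRA).** *Assume $\sigma\ge1$, and put*
$$\kappa=\max\{1,(1+\chi)\sigma^{-5/6}\}.$$
*A deterministic polynomial-time algorithm finds a feasible solution of (1), with one path per commodity, whose value is at most $C\kappa$ times the infimum over all multi-path solutions. Here $C$ is an absolute constant.*

*Proof sketch.* Full-power Shannon links are $1/5$-elastic, so Theorem 1 applies. It ignores the sharing of a node's power among its links. Relaying through nearby receivers then lowers the out-degrees enough to restore the power budgets at constant loss. The full proof is in Appendix D.

The ratio is absolute whenever $\sigma\ge(1+\chi)^{6/5}$. For pure bottleneck delay ($\alpha=1$), this is just $\sigma\ge1$. If $P_c>0$, then $\chi\le P/P_c$, so the ratio is independent of the network and of $\alpha$.

## 6. Performance evaluation

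The evaluation is analytical, and no simulations were run.

### 6.1 Parameter regime

The experiments in [1] use $P=23$ dBm, $B=100$ MHz, $N_0=-174$ dBm/Hz and a path loss of at most $101.82$ dB. Hence $\sigma>32$. They also use $\alpha=0.4$ and $K\le50$. With (1) measured in seconds and joules, $\chi\le15$ and $(1+\chi)^{6/5}<28$. Thus $\kappa=1$ for these values. Normalizing the two terms of (1) changes the effective $\alpha$, and hence $\chi$.

### 6.2 Gap of block-optimal points

Take $\alpha=\sigma=1$, equal gains, unit demands and $K\ge2$. Place $K$ rows of $K+1$ nodes so that nodes in adjacent columns are all linked. Commodity $k$ joins the ends of row $k$.

Route each commodity along its own row, and give each used link bandwidth $B/K^2$ and power $P$. With these resources, no other routing has finite delay. For this routing, the resources are optimal by symmetry and convexity. The delay is $K^3/(B\log_2(1+K^2))$.

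Now route all commodities through the inner nodes of one row. This uses fewer than $3K$ links. Giving each bandwidth $B/(3K)$ and power $P/K$ yields delay $3K^2/(2B)$. The block-optimal point is therefore worse by a factor $\Omega(K/\log K)$, whereas Theorem 2 gives a constant.

## 7. Conclusion

Elasticity removes the logarithmic losses from nonuniform multicommodity network design, even when every pair has its own deadline. As a result, bandwidth-limited JRRA can be approximated globally within a constant factor.

The constants are large and have not been optimized. The results also leave open whether an absolute constant is possible in the plane when $\sigma\ll1$, or when radiated energy dominates the objective. In those regimes, extra bandwidth eventually stops improving a link.

## Appendix A. Proof of Lemma 1

**1) Total radius.** The sets $A$ belonging to different cores are disjoint. Each has measure at least a quarter of its core's radius. The radii of all cores therefore sum to at most $4Y$. Selected chains share no core, so their budgets sum to at most $16Y$.

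**2) Individual chains.** Consider the chain of $(v,r)$, with budget $w$. We claim that $w\ge r$, that the path through its centres has length at most $w$, and that all its centres are within $2r$ of $v$. This is immediate if the request created a core.

Otherwise $\mu(A)<r/4$. The average length inside $A$ of a path of the flow is at most
$$\mu(A)+\sum_ed(e)(x_e-y(e))_+<r/2.$$
So the chosen path has length less than $r/2$ inside $A$.

The truncated path lies in $\operatorname{Ball}(v,r)$. After a jump through a core, it never meets that core again. Hence the parts walked between jumps lie in $A$, apart from their endpoints.

Each jump spans a distance of at most twice the core's radius, so the jumps total at most $w/2$. The walk ends at distance $r$ from $v$. Thus $r\le r/2+w/2$, which gives $w\ge r$.

Replacing each jump by a visit to its centre shows that the path through the centres has length at most $r/2+w/2\le w$. Each core in the chain has radius at most $r$ and meets $\operatorname{Ball}(v,r)$. Its centre is therefore within $2r$ of $v$.

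**3) Stations.** Every chain shares a core with a selected chain of at least the same budget, possibly itself. The centre of that core is the required station. ∎

## Appendix B. Proof of Lemma 2

We maintain the following invariant at the start of stage $r$:
$$d_H(u,\pi(\tilde u))\le r\qquad(u\in S).\tag{8}$$
It holds initially. Adding edges to $H$ preserves it and keeps $\pi$ 1-Lipschitz. Also $d\le d_H$ on $S$.

**1) Trimming.** Anchors move by at most $r$, so afterwards (8) holds with $2r$.

Let $\ell$ be the number of non-root leaves of the trimmed tree. Below each such leaf, a path of length $r$ was removed, and these paths are disjoint. The length of $\mathcal T$ therefore drops by at least $\ell r$. The trimmed tree has at most $\ell$ branch points.

**2) Rewiring.** The balls $I_x$ are disjoint, so at least $|X|-\ell$ leaders are clean.

Draw an arrow $x\to x'$ when $\widetilde{x^*}\in I_{x'}$. Each leader has at most one outgoing arrow. There are no loops, because $x,x^*$ is far. Every subgraph of the underlying graph thus has a vertex of degree at most two, so the graph can be 3-coloured greedily. The largest colour class among the clean leaders serves as $X'$.

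When $x\in X'$ is processed, earlier operations have neither deleted a point of $I_x$ nor attached a segment to it. The point $\widetilde{x^*}$ is still present and lies outside $I_x$. The current tree path from $\tilde x$ to $\widetilde{x^*}$ therefore starts with an unbranched arc of length $6r$ in $I_x$.

Deleting the interior of this arc leaves two components, one containing $\tilde x$ and the other $\widetilde{x^*}$. The new segment joins them into a tree. The map $\pi$ extends to the segment as a 1-Lipschitz map, since
$$d_H(\pi(\tilde x),\pi(\widetilde{x^*}))\le2r+r+2r=5r.$$

Each operation shortens $\mathcal T$ by $r$. Each anchor moves at most once, by at most $6r$. So (8) now holds with $8r$, as the next stage requires.

The total drop in this stage is at least $\ell r+(|X|-\ell)r/3\ge r|X|/3$. Writing $X_r$ for the leaders of stage $r$, we obtain
$$\sum_rr|X_r|\le3W.\tag{9}$$

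**3) Lengths.** An end of a far pair is within $H$-distance $2r+12r+2r=16r$ of its leader. Every edge of $\Gamma$ therefore has $d$-length at most $33r$.

Step 3 adds at most $|X|$ edges of $\Gamma$. Step 4 adds at most two per deleted vertex. Step 5 adds at most $|X|$ edges of length at most $r$. Hence $d(H)$ grows by at most $100r|X|$ per stage, and (9) gives $d(H)\le301W$.

There are at most $2^{-q}|X|$ hubs in a stage. By (9), $d(F')\le693\,q2^{-q}W$. This proves (a).

**4) Distances.** For $u\ne v$, consider the stage with $r/8<d(u,v)\le r$.

- If the pair is not far, then $d_H(u,v)\le2r+6r+2r=10r$.
- If it is far and both ends have the same leader, then $d_H(u,v)\le32r$.
- Suppose the leaders are distinct and neither is heavy. In step 4 we always have $j<q$, since otherwise the chosen vertex would be heavy. The two leaders are adjacent, so both lie in the breadth-first tree built when the first of them is deleted. Thus $d_H(u,v)\le32r+66qr$.

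In these three cases, take $u'=v'=v$.

Otherwise one leader is heavy. By maximality it is within $2q$ hops of a hub. Both leaders are then within $2q+1$ hops of hubs $u',v'$ in the breadth-first forest. Consequently,
$$d_H(u,u'),\ d_H(v,v')\le16r+33(2q+1)r\le115qr.$$
It follows that $d(u',v')\le231qr$, so $u'$ and $v'$ are connected in $F'$.

In every case the sum in (b) is at most $230qr<2000\,q\,d(u,v)$.

The number of stages is logarithmic in $\operatorname{diam}S/r_0$. Each stage adds $O(|S|)$ vertices to $\mathcal T$, so the running time is polynomial. ∎

## Appendix C. Proofs for the overall framework

### C.1 Proof of Theorem 1

**1) Legs.** Consider a grade-$i$ leg between the stations of requests with radii $r$ and $r'$. Its $d_i$-length is at most $6\min\{r,r'\}$, by Lemma 1:

- Within a grade, the length is at most $2r+2r'$, and the radii differ by a factor of at most two.
- At a change of grade, $r=r'$, and (3) bounds the length by $2r+4r$.
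- The leg joining the two itineraries has $r=r'=D_m$ and length at most $5D_m$.

The first station of an itinerary is within $2\eta<\min_ed_0(e)$ of its terminal, so it is the terminal itself. The legs of commodity $k$ therefore form a walk from $s_k$ to $t_k$.

The radii of an itinerary in one grade sum to at most three times the largest of them. Also $D_m\le2D_{m+1}<2r_{m+1}$, by (3) and the choice of $m$. Measuring each leg in its own grade, the walk has length
$$O\Big(\sum_{i=0}^{L+1}r_i\Big)=O(\tau_k/\theta).\tag{10}$$
Here we used (5) and $(L+2)\eta\le\tau_k$.

**2) Cost of the forests.** Let $W_i$ be the total budget of the grade-$i$ spines. A leg has length at most six times the budget of either spine it joins. Root the forest of spines in step 3, and charge each chosen leg to its child spine. Lemma 1 and (3) give
$$d_i(F_i)\le W_i+2W_{i+1}+6(W_i+W_{i+1}).$$
Since $2^iW_i\le16\sum_ec_i(e)y_i(e)$, inequality (5) yields
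$$\sum_i2^id_i(F_i)\le11\sum_i2^iW_i\le352Z/\theta.\tag{11}$$
The ends of every grade-$i$ leg, chosen or not, lie in one tree of $F_i$.

**3) Cost of the design.** Put $a_i=2^id_i(\hat F_i)$. Lemma 2(a), (3) and (7) give
$$2^{i+b}d_{i+b}(F'_i)\le1400\,b\,2^{-b}a_i\le a_i/2.$$
Thus $a_i\le2^id_i(F_i)+a_{i-b}/2$.

Beyond grade $L$, the value $a_i$ at least halves every $b$ grades. A forest with an edge has $a_i\ge\min_ec_0(e)$. The process therefore stops after polynomially many grades. The itineraries also have polynomial size, because their radii double.

Summing the recurrence and using (11) gives $\sum_ia_i\le704Z/\theta$. By Lemma 2(a), the design costs at most $301\sum_ia_i=O(Z/\theta)$.

**4) Delay.** We show by downward induction on $i$ that
$$\operatorname{dist}(u,v)\le4000\,q\,d_i(u,v)\tag{12}$$
whenever $u,v$ lie in one tree of $\hat F_i$. This is trivial once the forests have no edges.

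Take $u',v'$ from Lemma 2(b). They are equal or lie in one tree of $\hat F_{i+b}$. The triangle inequality gives $d_i(u',v')\le2001\,q\,d_i(u,v)$. By (3) and (7),
$$d_{i+b}(u',v')\le2001\,q\,2^{-\theta b}d_i(u,v)\le d_i(u,v)/2.$$
The graph $H$ is installed at grade $i$ or higher. Hence
$$\operatorname{dist}(u,v)\le2000\,q\,d_i(u,v)+4000\,q\,d_{i+b}(u',v')\le4000\,q\,d_i(u,v).$$

Applying (12) to every leg and using (10) gives $\operatorname{dist}(s_k,t_k)=O(q\tau_k/\theta)$. ∎

### C.2 Proof of Corollary 1

Let $d_i(e)$ be the unique solution of $C_e(t)=2^it$, and put $c_i(e)=C_e(d_i(e))$. If $d_{i+1}(e)=d_i(e)/\lambda$, then $c_{i+1}(e)/c_i(e)=\lambda^\gamma$ for some $\gamma\in[\gamma_1,\gamma_2]$, and $\lambda^{1+\gamma}=2$. The instance is therefore elastic with
$$\theta=\min\{\gamma_1/(1+\gamma_1),\ 1/(1+\gamma_2)\}.$$

No useful edge has delay above the largest deadline. None costs more than the feasible design in which every edge has the smallest deadline divided by $|V|$ as its delay. Polynomially many grades therefore suffice.

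Rounding a feasible solution up to grades at most doubles its cost. Minimize $Z$ subject to each $\tau_k$ being at most its deadline, and apply Theorem 1. The deadlines are then exceeded by at most a constant factor $\Lambda$. Dividing all delays by $\Lambda$ meets them and multiplies the cost by at most $\Lambda^{\gamma_2}$. ∎

### C.3 Proof of Corollary 2

Put $c_i(e)=f_e(2^i)$. Since $f_e$ is increasing and $f_e(x)/x$ is decreasing,
$$f_e(x)\le c_i(e)+d_i(e)x\quad\text{for every }i.$$
For $2^i\le x<2^{i+1}$, the right side is at most $3f_e(x)$.

Use the grades covering all loads from the smallest demand to the total demand. The minimum of $Z+\sum_kM^k\tau_k$ is then at most three times the optimum. Apply Theorem 1, and route each commodity on a path of least delay. The routing costs at most the design cost plus $\sum_kM^k\operatorname{dist}(s_k,t_k)$. ∎

## Appendix D. Proof of Theorem 2

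**1) Reduction to delays.** Define
$$\mathcal J_0=\alpha\max_kT_k+(1-\alpha)P_c\sum_kT_k.$$
Always $\mathcal J_0\le\mathcal J$. Since $\max_kT_k\ge K^{-1}\sum_kT_k$, we also have $(1-\alpha)P\sum_kT_k\le\chi\mathcal J_0$. Thus $\mathcal J\le2\mathcal J_0$ whenever every link power is at most $P/(1+\chi)$.

**2) Elasticity.** Let $E$ be the set of unordered linked pairs. For $e\in E$, put $g_e=Ph_e/N_0\ge\sigma B$. Define
$$\bar R_e(l)=l\log_2(1+g_e/l)\quad(l\le B),\qquad \bar R_e(l)=l\,\bar R_e(B)/B\quad(l>B).$$
For $l<B$ and $\xi=g_e/l\ge1$,
$$\frac{d\ln\bar R_e}{d\ln l}=1-\frac{\xi}{(1+\xi)\ln(1+\xi)}\in[1/4,1].$$
Indeed, the subtracted fraction decreases in $\xi$ and equals $1/(2\ln2)<3/4$ at $\xi=1$. For $l>B$, the logarithmic derivative is one.

Let $c_i(e)$ be the solution of $l\bar R_e(l)=2^i$, so that $d_i(e)=1/\bar R_e(c_i(e))$. Then $c_{i+1}(e)/c_i(e)\in[2^{1/2},2^{4/5}]$. The instance is $1/5$-elastic.

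**3) Relaxation and rounding.** Given any feasible JRRA solution, assign to $e=\{u,v\}$ the bandwidth $l_{uv}+l_{vu}+B/|E|$, rounded up to a grade. This design costs at most $4B$. It uses only grades with bandwidths in $[B/|E|,4B]$, a range of polynomial size. Since $R_{uv}\le\bar R_e(l_{uv})$, it satisfies $M^k\operatorname{dist}(s_k,t_k)\le T_k$.

Consequently, the linear program
$$\min\ \alpha\max_kM^k\tau_k+(1-\alpha)P_c\sum_kM^k\tau_k\quad\text{subject to }Z\le4B$$
has value at most $\inf\mathcal J$.

Round its solution by Theorem 1, and install each edge in both directions. Divide all bandwidths by a constant so that their sum is at most $B$. Round each down to the form $B2^{-j}$ with $j\ge0$, and call $j$ the *class* of the link.

Because $\bar R_e(l)/l$ is nonincreasing, these changes lose only a constant factor. At the nominal rates $\bar R_e$, commodity $k$ now has a path with delay $O(\tau_k)$ per bit.

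**4) Relaying.** Fix a class $j$ and put $N=2^j$. The class has at most $N$ links. Call a node *busy* if it has more than $N^{2/3}$ outgoing links in the class. There are at most $N^{1/3}$ busy nodes.

For each busy node $u$, divide its receivers among six sectors of angle $60^\circ$. Split each sector into groups of size $\lceil N^{1/3}\rceil$, with at most one smaller group. This gives at most $N^{2/3}+6$ groups.

In each group, keep the link to the receiver $v$ nearest to $u$. Replace every other link $(u,v')$ by $(v,v')$, with the same bandwidth. The angle bound and $|uv|\le|uv'|$ give $|vv'|\le|uv'|$. So the new link exists, and both links of the path $u,v,v'$ have gain at least $h_{uv'}$.

Perform these replacements simultaneously on the original links. The total bandwidth is unchanged, and nominal delays at most double. A node keeps at most $N^{2/3}+6$ of its own links. It acquires at most $N^{1/3}$ links from each busy node. Its out-degree in the class is therefore at most $8N^{2/3}$.

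**5) Power allocation.** Give each class-$j$ link the power
$$p=\frac{P\,2^{-5j/6}}{80(1+\chi)}.$$
The total at any node is at most
$$\frac{P}{10(1+\chi)}\sum_{j\ge0}2^{-j/6}<\frac{P}{1+\chi}.$$

The link's nominal SNR is $\xi=2^jg_e/B$. Its actual SNR is
$$\frac{(g_e/B)\,2^{j/6}}{80(1+\chi)}\ge\frac{\sigma^{5/6}\,\xi^{1/6}}{80(1+\chi)}\ge\frac{\xi^{1/6}}{80\kappa}.$$
By concavity of the logarithm and $(1+\xi^{1/6})^6\ge1+\xi$,
$$\log_2\Big(1+\frac{\xi^{1/6}}{80\kappa}\Big)\ge\frac{\log_2(1+\xi)}{480\kappa}.$$

Merge parallel copies of a link by adding their bandwidths and powers. The merged link is at least as fast as each copy, and its power is at most $P/(1+\chi)$.

Route each commodity on a path of least delay. The solution is feasible, and $T_k=O(\kappa)M^k\tau_k$ for every $k$. By parts 1 and 3,
$$\mathcal J\le2\mathcal J_0=O(\kappa)\inf\mathcal J.\qquad∎$$
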